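# Integral Probability Boundaries of Tree Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Step-level beam search, particle filtering and backtracking change the behavior of a generative model by resampling from partial outputs. For best-of-$N$ sampling, which never reuses a partial output, the largest possible change is known exactly. We determine it for all adaptive tree searches. Suppose that outputs have $m$ steps and the search tree has $N$ branches. For every model, verifier and search rule, a $[0,1]$-valued metric with base mean $\alpha$ has mean at most
$$\Pr\big[\mathrm{Bin}(N+m-1,\alpha^{1/m})\ge m\big]$$
after search. This value is attained for every $N$, $m$ and $\alpha$. The proof uses a potential built from the upper envelope of negative binomial hazard rates. As consequences, we obtain the largest KL divergence and win rate that tree search can reach, the base failure rate needed for safety under rewinding, and the optimal generic bound on state-restoration attacks against interactive proofs.

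## 1 Introduction

Much of inference-time alignment and reasoning consists of sampling from a fixed model $Q$ and deciding what to keep. Let $P$ be the law of the final output, and let $f$ be a metric with values in $[0,1]$, such as accuracy or harmfulness. We would like a guarantee
$$\mathbb E_P[f]\le g(\mathbb E_Q[f]),\tag{1}$$
where $g$ depends on the sampling budget but not on the model or the metric. Kulynych and Asoodeh (2026) call such a function an *integral probability boundary* (IPB). They prove that $g(\alpha)=1-(1-\alpha)^N$ is the tight IPB of best-of-$N$ (BoN) sampling.

That guarantee fails once the sampler can return to a partial output. A verifier can then preserve each piece of progress, and a very rare outcome can become a likely one. Moreover, search rules vary widely, and in a safety analysis an attacker chooses the rule. We therefore ask for the boundary of the whole class.

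**Definition 1.1 (Tree search).** Let $Q$ be a distribution over sequences of $m$ steps in a standard Borel space, with next-step laws $Q(\cdot\mid u)$. A *tree search* grows a tree of prefixes from the empty prefix. In each *draw*, it picks an incomplete vertex $u$, samples a fresh step $y\sim Q(\cdot\mid u)$, and attaches $uy$ as a new child. Repeated samples give distinct vertices. Finally, it returns a complete vertex. Its choices may depend on the entire history, on private randomness, and on full knowledge of $Q$ and $f$. Its number of *branches* is the number of childless vertices in the final tree.

A step can be a token, a line of reasoning, or a denoising update. A branch can be run to completion, abandoned, or paused and resumed. In particular, $N$ rollouts from adaptively chosen prefixes form a search with $N$ branches.

**Theorem 1.2 (Main result).** *For $N,m\ge1$, define*
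$$g_{N,m}(\alpha)\triangleq\alpha\sum_{j=0}^{N-1}\binom{j+m-1}{j}\big(1-\alpha^{1/m}\big)^j=\Pr\big[\mathrm{Bin}(N+m-1,\alpha^{1/m})\ge m\big].\tag{2}$$
*The output law $P$ of every tree search with at most $N$ branches satisfies (1) with $g=g_{N,m}$, for every measurable $f$ with values in $[0,1]$. For every $\alpha\in[0,1]$, equality holds for some model, search and metric with $\mathbb E_Q[f]=\alpha$.*

The case $m=1$ is the BoN boundary. For longer outputs, the closest general result that we know is a union bound of Ben-Sasson, Chiesa and Spooner (2016), which gives $\binom Tm\alpha$ for a search with $T$ draws. Table 1 compares the two. Theorem 1.2 allows up to $Nm$ draws, whereas we evaluate the union bound at only $T=N+m-1$.

| Steps $m$ | 1 (BoN) | 3 | 6 | 12 | $\to\infty$ |
|---|---|---|---|---|---|
| Theorem 1.2 | $1.6\cdot10^{-5}$ | $7.3\cdot10^{-4}$ | $0.014$ | $0.11$ | $0.69$ |
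| Union bound | $1.6\cdot10^{-5}$ | $8.2\cdot10^{-4}$ | $0.054$ | vacuous | vacuous |

*Table 1: **Sixteen branches can make a one-in-a-million event likely.** Bounds for $N=16$ and $\alpha=10^{-6}$.*

Our contributions are the following:

1. We find the exact boundary of tree search under a budget on branches and under a budget on draws. Both results extend to searches that insert their own messages between steps.
2. We find the exact boundary, over all output lengths, for rollouts run in parallel rounds. A simple algorithm nearly attains it whenever no single step greatly increases the chance of success.
3. We derive consequences for alignment, safety audits and interactive proofs. For instance, the largest KL divergence reachable with $N$ branches is $N-\frac12\log(2\pi eN)+o(1)$, compared with $\log N-(N-1)/N$ for BoN.

Logarithms are natural. Proofs not given in the main body are in Appendix A.

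## 2 Properties of the Search Boundary

**Shape of the curve.** Write $p=\alpha^{1/m}$. Both expressions in (2) give the probability that a coin with bias $p$ shows $m$ heads before $N$ tails. Equivalently,
$$g_{N,m}(\alpha)=\Pr[U^m\le\alpha]\ \text{ for } U\sim\mathrm{Beta}(m,N),\qquad g_{N,m}'(\alpha)=\binom{N+m-1}{m}(1-p)^{N-1}.\tag{3}$$
The boundary is thus increasing and concave, and the union bound in Table 1 is its tangent at zero. By Jensen's inequality, Theorem 1.2 also holds when both expectations are averaged over prompts.

**Outputs of any length.** Padding outputs with deterministic steps does not add branches. We may therefore let $m\to\infty$ in (2), term by term.

**Corollary 2.1.** *The smallest boundary that is valid for all $N$-branch searches and all output lengths is*
$$g_{N,\infty}(\alpha)=\alpha\sum_{j=0}^{N-1}\frac{\log^j(1/\alpha)}{j!}=\Pr\big[\mathrm{Poisson}(\log(1/\alpha))<N\big],\qquad g_{N,\infty}(0)=0.$$

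Thus no model and no verifier can make an event of small probability $\alpha$ likely with substantially fewer than $\log(1/\alpha)$ branches.

**The lower boundary.** Applying Theorem 1.2 to $1-f$ gives the tight lower bound $\mathbb E_P[f]\ge1-g_{N,m}(1-\alpha)$, where $\alpha=\mathbb E_Q[f]$. By Corollary 2.1, this is at least $(1-\alpha)\alpha^N/N!$. For fixed $N$, tree search can therefore amplify a rare event by an unbounded factor more than BoN, but can suppress it only by a factor of about $N!$ more.

**Searches that also steer the model.** Suppose that before each draw the search chooses an *action* $a$ from a countable set, such as a user message or a critique. The step is drawn from $Q(\cdot\mid u,a)$, and the new vertex is $uay$. We also allow the search to abort, with score zero. Define the *value* of a vertex by
$$V(u)=f(u)\ \text{ if $u$ is complete},\qquad V(u)=\sup_a\,\mathbb E_{y\sim Q(\cdot\mid u,a)}[V(uay)]\ \text{ otherwise}.\tag{4}$$
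The value of the root is the best expected score achievable in a single pass.

**Theorem 2.2.** *If the root has value $\alpha$, then every search with actions and at most $N$ branches has expected score at most $g_{N,m}(\alpha)$.*

With a single action, $V(u)=\mathbb E_Q[f\mid u]$, and this is the inequality in Theorem 1.2.

**Budgets on draws.** When steps are tokens, it is natural to count draws in place of branches.

**Corollary 2.3.** *If the root has value $\alpha$, then every search with at most $T\ge m$ draws has expected score at most $\Pr[\mathrm{Bin}(T,\alpha^{1/m})\ge m]$. This is attained for every $T$, $m$ and $\alpha$.*

*Proof.* A tree with at most $T$ edges and a complete vertex has at most $T-m+1$ childless vertices. Indeed, every other childless vertex ends a distinct edge outside the path to that complete vertex. We can thus abort the search just before it creates branch number $T-m+2$ without changing its score. Apply Theorem 2.2 with $N=T-m+1$. Proposition 4.1 gives tightness. ∎

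## 3 Toy Example: Two Steps and Two Rollouts

Let $m=2$, let $f$ be the indicator of success, and write $\alpha=p^2$. The first rollout passes through a vertex of random value $V$, with $\mathbb E[V]=p^2$. If it fails, the second rollout should start at that vertex or at the root, whichever has the larger value. The probability of success is
$$p^2+\mathbb E\big[(1-V)\max\{V,p^2\}\big].$$
We have $(1-V)\max\{V,p^2\}\le p^2+(1-2p)V$, because the difference is $(V-p)^2$ when $V\ge p^2$ and $V(1-p)^2$ otherwise. Taking expectations gives the bound $3p^2-2p^3=g_{2,2}(\alpha)$.

One might hope to iterate this argument while tracking only the most promising vertex. This does not work, because a weaker vertex is useful as a fallback. Suppose that two rollouts remain and two vertices are available:

- From $u$, success requires two fair coins to land heads. Using only $u$ and its descendants succeeds with probability $0.5$.
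- From $u'$, success requires one coin of bias $0.28$ to land heads. Using only $u'$ succeeds with probability $0.4816$.

Starting at $u$, and switching to $u'$ if the first coin fails, succeeds with probability $0.515$. This beats both options.

Our proof accounts for all fallbacks at once. It assigns to each vertex a sequence of *hazards*: the chance of succeeding on each successive rollout, given earlier failures, in a reference instance with the same value and the same number of remaining steps. Here the sequences are $(\frac14,\frac13)$ and $(0.28,0.28)$. We take their coordinatewise maximum, which gives the bound $1-(1-0.28)(1-\frac13)=0.52$. The main work, in Lemma A.3, is to show that a whole branch cannot improve this envelope by more than the rollout it uses up.

## 4 Algorithms that Attain the Boundary

**Retrying single steps.** The extremal search uses neither long rollouts nor fallbacks.

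> **Algorithm 1: Retry each step**
>
> **Input:** model $Q$ uniform on $[0,1]^m$, threshold $p$, budget $N$.
>
> 1. Start with the empty prefix $u$ and $N-1$ retries.
> 2. Draw a step $y$ from $u$. If $y>p$ and a retry remains, spend it and discard $y$. Otherwise, set $u\leftarrow uy$.
> 3. Repeat step 2 until $u$ is complete, and return $u$.

**Proposition 4.1.** *Let $p=\alpha^{1/m}$, and let $f$ indicate that all steps are at most $p$. Then $\mathbb E_Q[f]=\alpha$. Algorithm 1 uses at most $N$ branches and $N+m-1$ draws, and has $\mathbb E_P[f]=g_{N,m}(\alpha)$.*

*Proof.* Each retry adds one branch and one draw. The output succeeds exactly when $m$ draws fall in $[0,p]$ before $N$ draws fall outside it. ∎

**Restarting from the best prefix.** Rollouts are often run in batches. A search with *schedule* $\mathbf N=(N_1,\dots,N_R)$ has $R$ rounds. In round $i$, it picks $N_i\ge1$ incomplete vertices of the current tree, with repetition allowed, and completes them independently under $Q$. There are no actions in this model. The following rule is a form of adaptive multilevel splitting (Cérou and Guyader, 2007).

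> **Algorithm 2: Restart from the best prefix**
>
> **Input:** model $Q$, schedule $\mathbf N$, a verifier that orders vertices by $V$.
>
> 1. For $i=1,\dots,R$, run $N_i$ rollouts from an incomplete vertex of largest value.
> 2. Return a complete vertex of largest value.

**Theorem 4.2.** *Let $G_1,\dots,G_R$ be independent, where $G_i$ is the maximum of $N_i$ independent standard exponentials. Define*
$$g_{\mathbf N}(\alpha)\triangleq\Pr\big[G_1+\dots+G_R\ge\log(1/\alpha)\big].$$

*(a) Every search with schedule $\mathbf N$ satisfies $\mathbb E_P[f]\le g_{\mathbf N}(\mathbb E_Q[f])$.*

*(b) If $f$ is an indicator and $V(uy)\le e^\Delta V(u)$ at every step, with $\Delta\ge0$, then Algorithm 2 satisfies $\mathbb E_P[f]\ge g_{\mathbf N}(e^{-R\Delta}\,\mathbb E_Q[f])$.*

The instance in Proposition 4.1 has $\Delta=\log(1/\alpha)/m$, so $g_{\mathbf N}$ is the smallest boundary valid for all output lengths. One round gives the BoN curve, and $N$ rounds of one rollout give $g_{N,\infty}$. In between, a round of $n$ rollouts increases the reachable $\log(1/\alpha)$ by $1+\frac12+\dots+\frac1n$ on average. Part (b) shows that these curves describe the best possible search on every instance with small $R\Delta$.

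## 5 Applications

### 5.1 Divergence and Win Rate in Alignment

Alignment methods are commonly compared by their KL divergence from $Q$ and by their *win rate*. The win rate is the probability that a sample from $P$ has higher reward than an independent sample from $Q$, with ties counted as one half. For BoN, the two quantities are at most $\log N-(N-1)/N$ and $N/(N+1)$ (Beirami et al., 2025). These formulas are the case $m=1$ of the following result.

**Theorem 5.1.** *For every reward and every tree search with at most $N$ branches, as in Definition 1.1,*
$$D_{\mathsf{KL}}(P\|Q)\le\log\binom{N+m-1}{m}-(N-1)\sum_{j=N}^{N+m-1}\frac1j,\qquad \text{win rate}\le1-\prod_{j=0}^{N-1}\frac{m+j}{2m+j}.$$
*Over all lengths, models, rewards and searches, the suprema of the two quantities are exactly*
$$(N-1)\psi(N)-\log\Gamma(N)=N-\tfrac12\log(2\pi eN)+o(1)\qquad\text{and}\qquad1-2^{-N},$$
*where $\psi$ is the digamma function.*

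### 5.2 Safety Audits under Rewinding

Suppose that an audit bounds the base rate of a harmful behavior by $\alpha$, and that users can regenerate from any prefix, using at most $N$ branches. We want the resulting rate to be at most $\beta$. By (3) and Proposition 4.1, the audit implies this guarantee if and only if $\alpha\le q^m$, where $q$ is the $\beta$-quantile of $\mathrm{Beta}(m,N)$.

For example, take $N=16$ and $\beta=0.01$. If users can only regenerate whole responses, the threshold is about $6.3\cdot10^{-4}$. If they can rewind anywhere in an arbitrarily long response, it is about $2.4\cdot10^{-12}$. When rewinding is allowed only at $m$ checkpoints, including the start, the text between consecutive checkpoints is one step. The same formula then gives the exact benefit of that restriction.

### 5.3 State-Restoration Soundness

In an $m$-round public-coin proof, each prover message is answered by a random challenge. A *state-restoration* attacker may reset the verifier to a previously reached partial transcript, send a message, and receive a fresh challenge. Ben-Sasson, Chiesa and Spooner (2016) introduced this game to analyze the compilation of interactive proofs into non-interactive ones.

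**Corollary 5.2.** *If the proof has soundness error at most $\alpha$ against unbounded provers, then an attacker who receives $T\ge m$ challenges produces an accepting transcript of a false statement with probability at most $\Pr[\mathrm{Bin}(T,\alpha^{1/m})\ge m]$. The $m$-fold sequential repetition of a one-round proof with cheating probability $\alpha^{1/m}$ attains this bound.*

*Proof.* Treat messages as actions and challenges as steps. Let $f$ indicate that some final message makes the verifier accept. The root has value at most $\alpha$, so Corollary 2.3 applies. Against sequential repetition, the attacker retries each round until it passes. ∎

For $\alpha=(\lambda/T)^m$ and $T\to\infty$, this bound tends to $\Pr[\mathrm{Poisson}(\lambda)\ge m]$, whereas the union bound tends to $\lambda^m/m!$. For large $m$, they reach one half at $\lambda\sim m$ and $\lambda\sim m/e$, respectively.

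## 6 Related Work

Two special cases of Theorem 1.2 were known. The case $m=1$ is the BoN boundary of Kulynych and Asoodeh (2026). With two complete rollouts and an indicator $f$, the optimal success probability is the expected maximum of the value martingale. Our formula then becomes the sharp prophet inequality $\alpha(1+m(1-\alpha^{1/m}))$ for bounded martingales (Dubins and Pitman, 1980; Hill and Kertz, 1983). In neither case does the search have to weigh prefixes of different lengths over several remaining rollouts. Ben-Sasson, Chiesa and Spooner (2016) treat general adaptive exploration, with a bound linear in $\alpha$.

The algorithms in Section 4 are standard. Equal conditional probabilities are a classical design rule in multilevel splitting (Lagnoux, 2006), and the Poisson law in Corollary 2.1 describes the idealized last-particle algorithm (Guyader et al., 2011). Bon and Păltănea (1999) show that a sum of independent exponentials with a fixed product of rates is stochastically smallest when the rates are equal, which is a non-adaptive analogue of Corollary 2.3. Index policies solve related exploration problems under discounted or expected cost (Weiss, 1988; Dumitriu et al., 2003). Our results concern a hard budget and every adaptive strategy.

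Recent work analyzes backtracking, particle filtering and beam search for language models, often with imperfect verifiers (Botta et al., 2025; Rohatgi et al., 2025; Golowich et al., 2026; Zhu and Lu, 2026; He et al., 2026). These papers give guarantees for particular algorithms and lower bounds on hard instances. Theorem 1.2 limits every search on every instance.

Two devices in our proof are classical: single-crossing arguments (Karlin, 1968) and the derivation of martingale inequalities from deterministic inequalities along paths (see, e.g., Acciaio et al., 2013). To our knowledge, the hazard-envelope potential and Lemma A.3 are new.

## 7 Concluding Remarks

The largest possible effect of tree search on a bounded metric is an explicit function of the base mean, the output length and the number of branches. Retrying single steps already attains it.

**Operations outside the model.** Editing logits and enumerating the most likely tokens are not draws from $Q$. They can be modeled as actions, but then $\alpha$ must be the best single-pass score with those actions. Splicing a suffix onto a different prefix is not covered. Neither are random-oracle queries made out of protocol order.

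**What remains open.** For finite $m\ge2$, different points of $g_{N,m}$ are attained by different searches, so we do not claim that the finite-length bounds in Theorem 5.1 are tight. We also do not know the exact boundary for a general parallel schedule at a fixed output length.

## References

- B. Acciaio, M. Beiglböck, F. Penkner, W. Schachermayer, J. Temme. A trajectorial interpretation of Doob's martingale inequalities. *Ann. Appl. Probab.*, 2013.
- A. Beirami, A. Agarwal, J. Berant, A. D'Amour, J. Eisenstein, C. Nagpal, A. T. Suresh. Theoretical guarantees on the best-of-n alignment policy. *ICML*, 2025.
- E. Ben-Sasson, A. Chiesa, N. Spooner. Interactive oracle proofs. *TCC*, 2016.
- J.-L. Bon, E. Păltănea. Ordering properties of convolutions of exponential random variables. *Lifetime Data Anal.*, 1999.
- E. Botta et al. On the query complexity of verifier-assisted language generation. *ICML*, 2025.
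- F. Cérou, A. Guyader. Adaptive multilevel splitting for rare event analysis. *Stoch. Anal. Appl.*, 2007.
- L. Dubins, J. Pitman. A maximal inequality for skew fields. *Z. Wahrsch. Verw. Gebiete*, 1980.
- I. Dumitriu, P. Tetali, P. Winkler. On playing golf with two balls. *SIAM J. Discrete Math.*, 2003.
- N. Golowich et al. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
- A. Guyader, N. Hengartner, E. Matzner-Løber. Simulation and estimation of extreme quantiles and extreme probabilities. *Appl. Math. Optim.*, 2011.
- Q. He, Y. Huang, Y. Cheng, Y. Chen, Y. Liang. Provable test-time scaling for beam search in LLM reasoning. arXiv:2609.38672, 2026.
- T. Hill, R. Kertz. Stop rule inequalities for uniformly bounded sequences of random variables. *Trans. Amer. Math. Soc.*, 1983.
- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
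- B. Kulynych, S. Asoodeh. Integral probability boundaries. *NeurIPS*, 2026.
- A. Lagnoux. Rare event simulation. *Probab. Engrg. Inform. Sci.*, 2006.
- D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv preprint, 2025.
- M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.
- G. Weiss. Branching bandit processes. *Probab. Engrg. Inform. Sci.*, 1988.
- Y. Zhu, Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Omitted Proofs

### A.1 Negative Binomial Hazards

A *type* is a pair $u=(k,v)$ with an integer $k\ge1$ and $v\in(0,1)$. It will represent a vertex with $k$ remaining steps and value $v$. With $x=1-v^{1/k}$, define for $j\ge0$
$$w_u(j)=\binom{j+k-1}{j}x^j,\qquad\tau_u(j)=\sum_{i\ge j}w_u(i),\qquad h_u(j)=\frac{w_u(j)}{\tau_u(j)}\in(0,1).$$
Since $\sum_jw_u(j)=(1-x)^{-k}=1/v$ and $1-h_u(j)=\tau_u(j+1)/\tau_u(j)$, we have
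$$\tau_u(1)=\frac1v-1,\qquad\prod_{j<\ell}(1-h_u(j))=v\,\tau_u(\ell).\tag{5}$$
We also use an auxiliary type $\star=(0,1)$, with $w_\star(j)=\tau_\star(j)=0$ for $j\ge1$. It satisfies the first identity in (5), and we never use its hazards.

The first lemma says that a type with fewer remaining steps has the larger hazard on an initial segment of indices.

**Lemma A.1 (Single crossing).** *Let $u=(k,v)$ and $u'=(k',v')$ with $1\le k'<k$. If $h_{u'}(\ell)>h_u(\ell)$, then $h_{u'}(j)>h_u(j)$ for all $j\le\ell$.*

*Proof.* Let $x'=1-(v')^{1/k'}$ and $L_j=w_{u'}(j)/w_u(j)$. The ratio
$$\frac{L_{j+1}}{L_j}=\frac{(j+k')\,x'}{(j+k)\,x}$$
is increasing in $j$. The inequality $h_{u'}(j)>h_u(j)$ is equivalent to $D_j<0$, where
$$D_j=\tau_{u'}(j)-L_j\tau_u(j)=\sum_{i>j}(L_i-L_j)\,w_u(i).$$
If $D_\ell<0$, then $L_{i+1}<L_i$ for some $i\ge\ell$. Hence $L_{j+1}<L_j$ for all $j\le\ell$. The identity $D_j=D_{j+1}+(L_{j+1}-L_j)\tau_u(j+1)$ now gives $D_j<0$ for all $j\le\ell$, by downward induction. ∎

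**Lemma A.2 (Contraction).** *Let $u=(k,v)$ and $u'=(k',v')$ with $0\le k'<k$. For every $\ell\ge0$,*
$$\tau_u(\ell+2)-\tau_{u'}(\ell+2)\le(1-h_u(\ell))\big(\tau_u(\ell+1)-\tau_{u'}(\ell+1)\big).$$

*Proof.* The claim says that the following quantity is non-increasing in $\ell$:
$$\frac{\tau_u(\ell+1)-\tau_{u'}(\ell+1)}{\tau_u(\ell)}=\frac{\sum_{j\ge\ell}w_u(j)\,d_j}{\sum_{j\ge\ell}w_u(j)},\qquad d_j\triangleq\frac{w_u(j+1)-w_{u'}(j+1)}{w_u(j)}.$$
It is a weighted average of $d_\ell,d_{\ell+1},\dots$, so it suffices to show that $d_j$ is non-increasing.

If $u'=\star$, then $d_j=x\big(1+\frac{k-1}{j+1}\big)$, and we are done. Otherwise $k\ge2$, and we set
$$C_j=\frac{w_{u'}(j)}{\binom{j+k-2}{j}x^j},\qquad\text{so that}\qquad C_0=1,\quad\frac{C_{j+1}}{C_j}=\frac{(j+k')\,x'}{(j+k-1)\,x}.$$
As $k'\le k-1$, the last ratio is non-decreasing. Thus $(C_j)$ is log-convex, and therefore convex. Using $\binom{j+k-1}{j+1}=\frac{k-1}{j+1}\binom{j+k-1}{j}$, we obtain
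$$d_j=x\left(1+\frac{k-1}{j+1}\right)-x\,\frac{k-1}{j+1}\,C_{j+1}=x\left(1-(k-1)\,\frac{C_{j+1}-C_0}{j+1}\right).$$
By convexity, the slope $(C_{j+1}-C_0)/(j+1)$ is non-decreasing. ∎

Together, the two lemmas control the envelope of hazards along an arbitrary path. The values along the path need not be monotone.

**Lemma A.3 (Path inequality).** *Let $u_s=(k_s,v_s)$ for $0\le s\le n$, where $n\ge1$ and $k_0>\dots>k_n\ge0$. For $s<n$, put*
$$F_\ell(s)=\prod_{j<\ell}\Big(1-\max_{r\le s}h_{u_r}(j)\Big).$$
*Then, for every $\ell\ge0$,*
$$\sum_{s=0}^{n-1}\Big(\frac1{v_s}-\frac1{v_{s+1}}\Big)F_\ell(s)\ \ge\ \tau_{u_0}(\ell+1)-\tau_{u_n}(\ell+1).\tag{6}$$

*Proof.* We use induction on $\ell$, for all sequences simultaneously. For $\ell=0$, both sides equal $1/v_0-1/v_n$ by (5).

Assume (6) for $\ell$. Call an index $a<n$ a *record* if $h_{u_a}(\ell)>h_{u_r}(\ell)$ for every $r<a$. In particular, $0$ is a record. Fix a record $a$, and let $b$ be the next record, or $b=n$ if there is none.

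For $a\le s<b$, we have $\max_{r\le s}h_{u_r}(\ell)=h_{u_a}(\ell)$. By Lemma A.1, we also have $h_{u_a}(j)>h_{u_r}(j)$ for all $r<a$ and $j\le\ell$. The types before $u_a$ can therefore be dropped from every maximum:
$$F_{\ell+1}(s)=(1-h_{u_a}(\ell))\prod_{j<\ell}\Big(1-\max_{a\le r\le s}h_{u_r}(j)\Big).$$
Applying the induction hypothesis to $u_a,\dots,u_b$, and then Lemma A.2, gives
$$\begin{aligned}\sum_{s=a}^{b-1}\Big(\frac1{v_s}-\frac1{v_{s+1}}\Big)F_{\ell+1}(s)&\ge(1-h_{u_a}(\ell))\big(\tau_{u_a}(\ell+1)-\tau_{u_b}(\ell+1)\big)\\&\ge\tau_{u_a}(\ell+2)-\tau_{u_b}(\ell+2).\end{aligned}$$
When we sum over the records, the right-hand sides telescope. This proves (6) for $\ell+1$. ∎

### A.2 Proof of Theorems 1.2 and 2.2

Proposition 4.1 gives tightness, so it remains to prove Theorem 2.2. Replacing $f$ by $\varepsilon+(1-2\varepsilon)f$ changes all values by the same affine map. As $g_{N,m}$ is continuous, we may assume that all values lie in $(0,1)$ and let $\varepsilon\to0$ at the end.

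**The potential.** An incomplete vertex $u$ with $k$ remaining steps has type $(k,V(u))$, and we write $h_u$ for its hazards. For a finite set $S$ of vertices, at least one of them incomplete, define
$$\Phi_\ell(S)=\prod_{\substack{u\in S\\\text{complete}}}(1-f(u))\ \cdot\ \prod_{j<\ell}(1-H_S(j)),\qquad H_S(j)=\max_{\substack{u\in S\\\text{incomplete}}}h_u(j).$$
This quantity is positive. Adding a complete vertex $z$ multiplies it by $1-f(z)$. Adding an incomplete vertex $z$ multiplies it by $\prod_{j<\ell}\min\{1,(1-h_z(j))/(1-H_S(j))\}$. In both cases, for $z\notin S'$,
$$\frac{\Phi_{\ell'}(S'\cup\{z\})}{\Phi_{\ell'}(S')}\ \ge\ \frac{\Phi_\ell(S\cup\{z\})}{\Phi_\ell(S)}\qquad\text{whenever }S\subseteq S'\text{ and }\ell'\le\ell.\tag{7}$$

**A single branch.** Fix $\ell\ge0$ and a path $u_0,u_1,\dots$, where $u_0$ is incomplete and each vertex is a child of the preceding one. Define
$$\rho_t=\frac{\Phi_\ell(\{u_0,\dots,u_t\})}{\Phi_\ell(\{u_0\})},\qquad c_t=\frac{h_{u_0}(\ell)}{V(u_0)}-\sum_{s=1}^t\frac{\rho_{s-1}-\rho_s}{V(u_s)},\qquad W_t=\big(\rho_t-c_tV(u_t)\big)_+.$$

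**Lemma A.4.** *We have $W_0=1-h_{u_0}(\ell)$ and $0\le W_t\le\rho_t$. If $u_t$ is obtained by a draw from $u_{t-1}$, with any action, then $\mathbb E[W_t\mid\text{past}]\ge W_{t-1}$.*

*Proof.* We first show that $c_t\ge0$. Let $u_0,\dots,u_{n-1}$ be the incomplete vertices among $u_0,\dots,u_t$. Apply Lemma A.3 to their types followed by $\star$, so that $v_n=1$. Summation by parts turns (6) into
$$\sum_{s=1}^{n-1}\frac{F_\ell(s-1)-F_\ell(s)}{v_s}+F_\ell(n-1)\ \le\ \frac{F_\ell(0)}{v_0}-\tau_{u_0}(\ell+1).$$
By (5), $F_\ell(0)=v_0\tau_{u_0}(\ell)$, so the right-hand side equals $w_{u_0}(\ell)$. Dividing by $F_\ell(0)$ yields
$$\sum_{s=1}^{n-1}\frac{\rho_{s-1}-\rho_s}{V(u_s)}+\rho_{n-1}\ \le\ \frac{h_{u_0}(\ell)}{V(u_0)}.$$
If $u_t$ is incomplete, then $t=n-1$ and $c_t\ge\rho_{n-1}>0$. If $u_t$ is complete, then $t=n$ and $(\rho_{n-1}-\rho_n)/V(u_n)=\rho_{n-1}$, so again $c_t\ge0$.

This gives $W_t\le\rho_t$, and the value of $W_0$ is immediate. Finally, the definition of $c_t$ gives
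$$\rho_t-c_tV(u_t)=\rho_{t-1}-c_{t-1}V(u_t).$$
By (4), $\mathbb E[V(u_t)\mid\text{past}]\le V(u_{t-1})$. Since $c_{t-1}\ge0$ and the positive part is convex and non-decreasing, the last claim follows from Jensen's inequality. ∎

**Combining the branches.** A draw from the root, or from a vertex that already has a child, opens a new branch. Every other draw extends the unique existing branch that ends at the chosen vertex. The number of opened branches is thus the number of childless vertices.

Number the branches in order of opening. We regard branch $b$ as a path that starts at the vertex where it was opened. Let $\rho^{(b)}$ and $W^{(b)}$ be the current values of the quantities above for this path, with $\ell=N-b$. When the tree is $\mathcal T$ and $i$ branches have been opened, set
$$Z=\Phi_{N-i}(\mathcal T)\prod_{b=1}^i\frac{W^{(b)}}{\rho^{(b)}}\in[0,1].$$
We claim that $Z$ is a submartingale. We treat the opening of a branch as a separate operation just before its first draw.

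*Opening branch $i+1$ at a vertex $u$.* This multiplies $Z$ by
$$\frac{1-h_u(N-i-1)}{1-H_{\mathcal T}(N-i-1)}\ge1.$$

*Drawing the $t$-th step of branch $b\le i$.* Before the draw, write $Z=K\,W^{(b)}_{t-1}$, where
$$K=\frac{\Phi_{N-i}(\mathcal T)}{\rho^{(b)}_{t-1}}\prod_{b'\ne b}\frac{W^{(b')}}{\rho^{(b')}}\ge0$$
is determined by the past. The branch is contained in $\mathcal T$, and $N-i\le N-b$. By (7), the draw multiplies $\Phi_{N-i}(\mathcal T)$ by at least $\rho^{(b)}_t/\rho^{(b)}_{t-1}$. The new value of $Z$ is therefore at least $K\,W^{(b)}_t$. By Lemma A.4, its conditional expectation is at least the old value.

**Conclusion.** Initially, (5) gives
$$Z=\alpha\,\tau_{(m,\alpha)}(N)=1-\alpha\sum_{j<N}w_{(m,\alpha)}(j)=1-g_{N,m}(\alpha).$$
The search stops after at most $Nm$ draws. At that time, since $W^{(b)}\le\rho^{(b)}$ for every $b$,
$$Z\le\prod_{u\in\mathcal T\text{ complete}}(1-f(u))\le1-\text{score}.$$
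Optional stopping yields $1-g_{N,m}(\alpha)\le1-\mathbb E[\text{score}]$. ∎

### A.3 Proof of Theorem 4.2

Let $\alpha=\mathbb E_Q[f]$. If $\alpha=0$, then almost surely every generated vertex has value zero, and both claims are trivial. Assume $\alpha>0$.

**Part (a).** Append to each complete output $y$ a coin with bias $f(y)$, hidden from the search, and regard its outcome as the last value of the rollout. Let $M_i$ be the largest value in the tree after round $i$, with $M_0=\alpha$. The expected score is the probability that the returned output has coin $1$, which is at most $\Pr[M_R=1]$.

Given the past, the values along each rollout of round $i$ form a non-negative martingale that starts at or below $M_{i-1}$. By the maximal inequality, it reaches $M_{i-1}e^z$ with probability at most $e^{-z}$. The rollouts are conditionally independent, so $\log(M_i/M_{i-1})$ is conditionally stochastically dominated by $G_i$. Replacing these increments by $G_R,\dots,G_1$, from last to first, gives
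$$\Pr[M_R=1]\le\Pr\big[\log\alpha+G_1+\dots+G_R\ge0\big]=g_{\mathbf N}(\alpha).$$

**Part (b).** If $M_{i-1}=v<1$, then all complete vertices have value zero, and Algorithm 2 starts round $i$ at a vertex of value $v$. Fix $s\in(v,1]$, and stop a rollout when its value first reaches $s$. If this happens, the stopped value is at most $se^\Delta$. Otherwise, the rollout ends at value zero. By optional stopping, it reaches $s$ with probability at least $v/(se^\Delta)$. Hence $M_i$ conditionally dominates $\min\{1,ve^{G_i-\Delta}\}$.

Define non-decreasing functions by $\phi_i(1)=1$ and
$$\phi_i(v)=\Pr\Big[\sum_{j>i}(G_j-\Delta)\ge\log(1/v)\Big]\qquad\text{for }v<1.$$
The domination above, together with the fact that $M_i$ stays at $1$ once it gets there, gives $\mathbb E[\phi_i(M_i)\mid\text{past}]\ge\phi_{i-1}(M_{i-1})$. Therefore,
$$\Pr[M_R=1]\ge\phi_0(\alpha)\ge g_{\mathbf N}(e^{-R\Delta}\alpha).$$
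A rollout through a vertex of value $1$ almost surely ends in success, so the algorithm succeeds whenever $M_R=1$. ∎

### A.4 Proof of Theorem 5.1

**KL divergence.** Let $g$ be $g_{N,m}$ or $g_{N,\infty}$. It is concave, with $g(0)=0$ and $g(1)=1$. By (1), the density $L=dP/dQ$ exists, and for every $\gamma\ge0$,
$$\mathbb E_Q[(L-\gamma)_+]=\sup_E\,[P(E)-\gamma Q(E)]\le\sup_\alpha\,[g(\alpha)-\gamma\alpha]=\int_0^1(g'(\alpha)-\gamma)_+\,d\alpha.$$
Both $L$ and $g'$ have mean one. By the standard characterization of the convex order (Shaked and Shanthikumar, 2007, Section 3.A), these inequalities imply $\mathbb E_Q[\varphi(L)]\le\int_0^1\varphi(g')$ for every convex $\varphi$. We take $\varphi(z)=z\log z$.

For $g=g_{N,m}$, equation (3) shows that the integral is
$$\log\binom{N+m-1}{m}+(N-1)\,\mathbb E[\log(1-U)],\qquad U\sim\mathrm{Beta}(m,N).$$
Here $\mathbb E[\log(1-U)]=\psi(N)-\psi(N+m)=-\sum_{j=N}^{N+m-1}1/j$, which gives the first bound.

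For $g=g_{N,\infty}$, we have $g'(e^{-z})=z^{N-1}/\Gamma(N)$. The integral is then
$$D_{\mathsf{KL}}\big(\mathrm{Gamma}(N,1)\,\|\,\mathrm{Exp}(1)\big)=(N-1)\psi(N)-\log\Gamma(N).$$
Stirling's formula gives the stated expansion.

**Win rate.** Let $r$ be the reward and let $\xi$ be an independent uniform variable on $[0,1]$. Define the randomized rank
$$J(y,\xi)=Q(r<r(y))+\xi\,Q(r=r(y)).$$
It is uniform when $y\sim Q$, and its mean when $y\sim P$ is the win rate. The metric $f_\alpha(y)=\Pr_\xi[J(y,\xi)>1-\alpha]$ has mean $\alpha$ under $Q$. By Theorem 1.2 and (3), the win rate is
$$\int_0^1\mathbb E_P[f_\alpha]\,d\alpha\le\int_0^1g_{N,m}(\alpha)\,d\alpha=1-\mathbb E[U^m]=1-\prod_{j=0}^{N-1}\frac{m+j}{2m+j}\le1-2^{-N}.$$

**Sharpness.** Run Algorithm 1 with $p=e^{-1/\sqrt m}$. Let the reward $r$ be the length of the initial run of steps that are at most $p$, divided by $\sqrt m$. Under $Q$, the run length is a geometric variable truncated at $m$. Under $P$, it is a sum of $N$ independent such geometric variables, with the sum truncated at $m$. As $m\to\infty$, the law of $r$ therefore converges weakly to $\mathrm{Exp}(1)$ under $Q$ and to $\mathrm{Gamma}(N,1)$ under $P$.

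By data processing and the lower semicontinuity of KL divergence under weak convergence,
$$\liminf_{m\to\infty}D_{\mathsf{KL}}(P\|Q)\ge D_{\mathsf{KL}}\big(\mathrm{Gamma}(N,1)\,\|\,\mathrm{Exp}(1)\big).$$
Both limit laws are continuous, so the win rate converges to $1-\mathbb E[e^{-X}]=1-2^{-N}$, where $X\sim\mathrm{Gamma}(N,1)$. ∎
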